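\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\RL}{\operatorname{RL}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of One-Shot Aggregation in Outlier Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to scale up robust learning is to split $N=kb$ samples into $k$ mini-batches, summarize each one separately, and aggregate the summaries. We determine how much robustness this costs. For a sub-Gaussian mean in $\R^p$, an outlier fraction $\lambda$ and summaries of $s\gtrsim p\log N$ bits, the minimax squared error over all such schemes is, up to absolute constants,
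\[
\frac{p}{kb}+\lambda^2\log\frac1\lambda+\frac{\lambda p}{b+ks/p}.
\]
The first two terms are the centralized rate. In the third, the size and the number of the mini-batches add instead of multiplying. We also find the rate for short summaries, up to logarithmic factors. The loss persists when the outliers are i.i.d., and it carries over to principal component analysis and linear regression.
\end{abstract}

\section{Introduction}

Large data sets pose two problems at once. They must be processed in pieces, and some of their samples cannot be trusted. Each problem has a good solution when it occurs alone. It is natural to ask whether the two solutions can be combined without loss.

When all the samples are in one place, a fraction $\lambda$ of outliers causes an error that does not grow with the dimension $p$ \cite{CGR,DKK,SCV}. When there are no outliers, averaging the means of the pieces loses nothing, and the cost of shorter messages is known \cite{ZDJW,BGMNW,BHO}. Feng, Xu and Mannor \cite{FXM} proposed to combine the two in two levels. A robust procedure runs on every mini-batch independently, and the estimates are merged by a geometric median \cite{Minsker}, either online (ORL) or across machines (DRL). They argue that very little robustness is lost relative to centralized learning. Their error bounds, however, contain the full statistical error of one mini-batch and a term of order $\lambda\sqrt p$. This leaves open what the best two-level scheme can achieve.

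Later work treats neighbouring questions. In Byzantine learning \cite{Yin,Zhu} a machine is either clean or entirely faulty, and the lower bounds there do not involve the message length. Abdalla and Chen \cite{AC} give robust estimators based on quantized individual samples. Streaming filters \cite{DKPP} achieve dimension-free error in small memory, but they treat later samples according to what was learned from earlier ones. Memory lower bounds for such algorithms appear in \cite{PGVSV}. To our knowledge, the joint effect of outliers, batch size and message length on one-shot aggregation has not been determined.

In this work we determine it. With $k$ mini-batches of size $b$ and $s$-bit summaries, the outliers add $\lambda p/n_\star$ to the squared error, where
\begin{equation}\label{eq:nstar}
n_\star=b+\min\Big\{\frac{ks}{p},\ \frac s\lambda\Big\}.
\end{equation}
Suppose each summary is about one vector long and $\lambda$ is constant, as in \cite{FXM}. Then the $kb$ samples are worth only about $k+b$. No choice of base procedure and aggregation rule improves on the better of two naive strategies: using one typical mini-batch, or forwarding as many raw samples as the messages can hold. For $k=b=\sqrt p$, the centralized squared error is $O(1)$, while every two-level scheme with $O(p\log p)$-bit summaries has squared error $\Omega(\sqrt p/\log p)$.

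The outliers that force this are near-duplicates spread across the mini-batches. Each mini-batch, seen alone, is distributed exactly like a clean one. The aggregator may learn which samples were outliers, but by then they have been mixed into the summaries.

In summary, we make three contributions. First, we give a scheme whose error is optimal up to absolute constants, and we extend the characterization to short messages up to logarithmic factors. Second, we show that the loss also occurs in Huber's i.i.d.\ model. Third, we derive lower bounds for the two applications in \cite{FXM}, principal component analysis (PCA) and linear regression.

\section{Preliminaries}

\subsection{Problem Set-up}

There are $N=kb\ge2$ authentic samples $x_i\in\R^p$. They are i.i.d.\ with mean $\theta$, where $\|\theta\|\le r$, and have variance proxy $1$. That is, $\E e^{\langle v,x_i-\theta\rangle}\le e^{\|v\|^2/2}$ for all $v$. We consider two models for the observed samples $\tilde x_i$.
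\begin{itemize}
\item \emph{Adversarial outliers.} The joint law of $(x_i,\tilde x_i)_{i\le N}$ is otherwise arbitrary, subject to $\tilde x_i\ne x_i$ for at most $\lambda N$ indices. The outliers may depend on all authentic samples and may be spread unevenly.
\item \emph{I.i.d.\ outliers.} The $\tilde x_i$ are i.i.d.\ from $(1-\lambda)\cN(\theta,I)+\lambda Q$ for an arbitrary $Q$.
\end{itemize}

\begin{definition}[One-shot scheme]
The observations are divided into $k$ consecutive mini-batches of size $b$. Mini-batch $t$ is mapped to a message $M_t\in\{0,1\}^s$, and $\widehat\theta$ is a function of $M_1,\dots,M_k$. All maps are measurable and may use shared random coins, which are independent of the data.
\end{definition}

There is no limit on computation. At finite precision ORL and DRL are one-shot schemes, because their base procedure does not see the running estimate.

Let $\cR(r)$ and $\cR^{\rm iid}(r)$ be the minimax values of $\E\|\widehat\theta-\theta\|^2$ over one-shot schemes in the two models. We omit $r$ when $r=\sqrt p$, a ball which contains $[-1,1]^p$. Throughout, $0<\lambda\le1/32$ and $p\ge\log N$. The symbols $c,C,\lesssim,\asymp$ refer to absolute constants, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(Nps/\lambda)$.

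\subsection{Geometric Median}

A geometric median of $\theta_1,\dots,\theta_k$ is a minimizer of $\sum_t\|\cdot-\theta_t\|$. We use the following case of \cite[Lemma 2.1]{Minsker}.

\begin{lemma}\label{lem:median}
If at least two thirds of the points lie within distance $\rho$ of $\theta$, then their geometric median lies within distance $2\rho$ of $\theta$.
\end{lemma}

\section{Optimal One-Shot Robust Learning}

The base procedure in \cite{FXM} is asked to be close to $\theta$. We ask it instead to be close to the \emph{mean of the uncorrupted mini-batch}. The sampling errors of these means are independent, so they average out. Define
\[
\psi_n(\epsilon)=\sqrt{\epsilon p/n}+\epsilon\sqrt{\log(e/\epsilon)},\qquad\psi_n(0)=0 .
\]
This function is increasing and concave on $[0,1]$. Call a tuple $(v_1,\dots,v_n)$ with mean $\bar v$ \emph{regular} if
\[
\Big\|\frac1n\sum_{i\in J}(v_i-\bar v)\Big\|\le24\,\psi_n(|J|/n)\qquad\text{for all }J\subseteq\{1,\dots,n\}.
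\]
This is the resilience condition of \cite{SCV}, imposed at every scale. The base procedure $\RL$ finds a regular tuple that differs from its input in the fewest positions, and returns the mean of that tuple. Such a tuple exists because constant tuples are regular.

We use $\RL$ in one of two ways. Algorithm~\ref{alg:A} applies it to every mini-batch and averages the results, after clipping them around a robust center as in \cite{KHJ}. Algorithm~\ref{alg:B} takes the plain average of all the data and subtracts an estimate of its bias, computed from a random subsample. Let $\mathcal B$ be the ball of radius $30\sqrt p$ around the origin.

\begin{algorithm}[h]
\caption{Restore, then average}\label{alg:A}
\begin{algorithmic}
\STATE \textbf{Mini-batch $t$}: Apply $\RL$, project on $\mathcal B$, round to $N^{-1}\mathbb Z^p$, and send the result $\theta_t$.
\STATE \textbf{Aggregator}: Project every $\theta_t$ on the ball of radius $3\Gamma$ around the geometric median of $\theta_1,\dots,\theta_k$, where $\Gamma=205\,\psi_b(1)$.
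\STATE \textbf{Output}: The average of these points, projected on $\{\|\theta\|\le\sqrt p\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Average, then correct}\label{alg:B}
\begin{algorithmic}
\STATE \textbf{Mini-batch $t$}: Project all samples on $\mathcal B$ and send their mean, rounded to $N^{-1}\mathbb Z^p$. Choose $n_0=\min\{b,\lfloor s/(Cp)\rfloor\}$ of them at random without replacement. For each chosen $v$, send $\lfloor v+U\rfloor$ with a fresh $U$ uniform on $[0,1]^p$.
\STATE \textbf{Aggregator}: Let $a$ be the average of the $k$ means. Let $Z$ be the tuple of the $kn_0$ forwarded points, with mean $\bar Z$.
\STATE \textbf{Output}: $a-\bar Z+\RL(Z)$, projected on $\{\|\theta\|\le\sqrt p\}$.
\end{algorithmic}
\end{algorithm}

For $\delta\le1$, a ball of radius $31\sqrt p$ contains at most $(C/\delta)^p$ points of $\delta\mathbb Z^p$. So both algorithms fit in $s$ bits once $s\ge Cp\log N$. We run Algorithm~\ref{alg:A} if $b\ge ks/p$, and Algorithm~\ref{alg:B} otherwise. Neither needs to know $\lambda$.

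\section{Performance Guarantees}

\begin{proposition}\label{prop:upper}
Let $r=\sqrt p$ and $s\ge Cp\log N$. Let $\epsilon$ be the actual, possibly random, fraction of replaced samples. The scheme above satisfies
\[
\E\|\widehat\theta-\theta\|^2\lesssim\frac pN+\E\Big[\epsilon^2\log\frac e\epsilon+\frac{\epsilon p}{b+ks/p}\Big]+p\,\Prob\Big(\epsilon>\frac1{16}\Big).
\]
\end{proposition}

\begin{proposition}\label{prop:lower}
For all $s\ge1$ and $r>0$, even if the authentic samples are $\cN(\theta,I)$,
\begin{align}
\cR(r)&\gtrsim\min\Big\{r^2,\ \frac{p^2}{Ns}+\frac{\lambda p}{b+ks/p}\Big\},\label{eq:lowA}\\
\cR(r)&\gtrsim\min\Big\{r^2,\ \frac{\lambda p}{(b+s/\lambda)\log^6(2Ns)}\Big\}.\label{eq:lowB}
\end{align}
\end{proposition}

These bounds lead to our main result.

\begin{theorem}\label{thm:main}
If $s\ge Cp\log N$, then
\[
\cR\asymp\frac p{kb}+\lambda^2\log\frac1\lambda+\frac{\lambda p}{b+ks/p}.
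\]
\end{theorem}

The first two terms are the centralized rate. Hence one-shot aggregation preserves centralized accuracy if and only if
\[
b+ks/p\ \gtrsim\ \min\Big\{\lambda N,\ \frac p{\lambda\log(1/\lambda)}\Big\}.
\]
The next result covers messages that are much shorter than one estimate.

\begin{theorem}\label{thm:all}
Let $L=C\log(Np)$. If $s\ge L^2$ and $ks\ge L^2p$, then, with $n_\star$ as in \eqref{eq:nstar},
\[
\cR=\widetilde\Theta\Big(\frac pN+\frac{p^2}{Ns}+\lambda^2+\frac{\lambda p}{n_\star}\Big).
\]
\end{theorem}

Without outliers, more mini-batches make up for shorter messages. With outliers they do not, because $n_\star$ stops growing at $k=p/\lambda$. For constant $\lambda$, the squared error stays $\widetilde\Omega(p/(b+s))$ for any polynomial number of mini-batches.

One might hope that random shuffling removes the loss, since the outliers can then no longer be arranged. It does not.

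\begin{theorem}\label{thm:iid}
Let $n_{\rm iid}=b+ks/p+\sqrt{bks/(\lambda p)}$. For all $s\ge1$ and $r>0$,
\[
\cR^{\rm iid}(r)\gtrsim\min\Big\{r^2,\ \frac{\lambda p}{n_{\rm iid}\log^4(2N)}\Big\}.
\]
\end{theorem}

Proposition~\ref{prop:upper} also applies to i.i.d.\ outliers (use Lemma~\ref{lem:fraction} and Chebyshev's inequality), and $\cR^{\rm iid}\gtrsim p/N+\lambda^2$ is known \cite{CGR}. So for $s\ge Cp\log N$ the two models have the same rate, up to logarithmic factors, whenever $\lambda$ is constant, or $ks/p\le\lambda b$, or $ks/p\ge b/\lambda$. In the remaining window our bounds for i.i.d.\ outliers differ by a factor $\widetilde O(\lambda^{-1/2})$.

\section{Application Examples}

We now turn to the two problems studied in \cite{FXM}. The outlier models are as before, with the authentic distribution changed. Put $\Delta=\lambda p/n_\star$ for adversarial outliers and $\Delta=\lambda p/n_{\rm iid}$ for i.i.d.\ outliers. In both problems the centralized squared error under i.i.d.\ outliers is $O(p/N+\lambda^2)$ \cite{CGR,Gao}.

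\subsection{One-Shot Robust PCA}

The authentic samples are $\cN(0,I+ww^\top)$ in $\R^{p+1}$, with $1\le\|w\|^2\le2$. The target is the projector $P_w$ on the span of $w$.

\begin{theorem}\label{thm:pca}
Every one-shot scheme has worst-case risk $\E\|\widehat P-P_w\|_F^2=\widetilde\Omega(\min\{1,\Delta\})$.
\end{theorem}

\subsection{One-Shot Robust Linear Regression}

The authentic pairs satisfy $y=\langle\theta,x\rangle+\xi$. Here $x\sim\cN(0,I)$, $\|\theta\|\le1$, and $\xi$ is independent centered Gaussian noise of unknown variance at most $1$. An outlier may alter both $x$ and $y$.

\begin{theorem}\label{thm:lr}
If $\lambda N\ge C\log(Nps/\lambda)$, every one-shot scheme has worst-case risk $\E\|\widehat\theta-\theta\|^2=\widetilde\Omega(\min\{\lambda,\Delta\})$. For adversarial outliers, the upper bound of Theorem~\ref{thm:all} holds for regression as well.
\end{theorem}

So the term $\lambda p/n_\star$ is sharp for regression, up to logarithmic factors, when $n_\star\ge p$.

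\section{Proofs}

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:restore}
Let $v_1,\dots,v_n$, with $n\le N$, be independent with mean $\theta$ and variance proxy $2$. With probability at least $1-2e^{-7p}$, all of the following hold: $\|v_i-\theta\|\le29\sqrt p$ for all $i$; $\|\bar v-\theta\|\le12\sqrt{p/n}$; and every tuple $Z$ that differs from $(v_i)$ in a fraction $\epsilon\le1/4$ of the positions satisfies
\[
\|\RL(Z)-\bar v\|\le192\,\psi_n(\epsilon).
\]
\end{lemma}

\begin{proof}
For $|J|=m$, a $\frac12$-net of the sphere gives $\Prob(\|\sum_{J}(v_i-\theta)\|>u)\le5^pe^{-u^2/(16m)}$. Taking $m=n$ gives the bound on $\bar v$. Now take $u=12n\psi_n(m/n)$, so that $u^2/(16m)\ge9p+9m\log(en/m)$. There are at most $(en/m)^m$ sets of size $m$. Thus, except with probability $e^{-7p}$,
\[
\Big\|\frac1n\sum_{i\in J}(v_i-\theta)\Big\|\le12\,\psi_n(|J|/n)\qquad\text{for all }J .
\]
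Singletons give the first claim, since $\log(en)\le2p$. Concavity gives $\frac{|J|}n\psi_n(1)\le\psi_n(|J|/n)$, so $(v_i)$ is regular.

The regular tuple $(v_i')$ chosen by $\RL$ therefore differs from $(v_i)$ on a set $J$ with $|J|\le2\epsilon n\le n/2$. We have
\[
(n-|J|)(\bar v-\bar v')=\sum_{i\in J}(v_i-\bar v)-\sum_{i\in J}(v_i'-\bar v').
\]
Hence $\|\bar v-\bar v'\|\le96\,\psi_n(2\epsilon)\le192\,\psi_n(\epsilon)$.
\end{proof}

\begin{lemma}\label{lem:fraction}
If $\epsilon\in\{0,\frac1n,\dots,1\}$ has mean at most $\mu\le\frac12$ and variance at most $v$, then $\E[\epsilon^2\log(e/\epsilon)]\le4\mu^2\log(e/\mu)+4v\log(en)$.
\end{lemma}

\begin{proof}
On $\{\epsilon\le2\mu\}$ use monotonicity. Otherwise $\epsilon\le2(\epsilon-\E\epsilon)$ and $\epsilon\ge1/n$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $K\ge1$ be an integer and $\alpha_0=1/(4K^2)$.
\begin{enumerate}
\item[(a)] For $0<\alpha\le\alpha_0$ there is a signed measure $\nu$ on $[\alpha_0,1]$, of total variation norm at most $\alpha/\alpha_0$, with $\int f\,d\nu=f(\alpha)-f(0)$ for all polynomials $f$ of degree at most $K$.
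\item[(b)] For $0<\beta<1$ and $0<\alpha\le\beta A/K^2$ there is a probability measure $\pi$ on $[-A,A]$ with $\pi(\{\alpha\})\ge1-\beta$ whose odd moments of order at most $K$ vanish.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Markov's polynomial inequality gives $\sup_{[0,1]}|f'|\le2K^2\sup_{[0,1]}|f|$. It follows that $\sup_{[0,1]}|f|\le2\sup_{[\alpha_0,1]}|f|$, and then that $|f(\alpha)-f(0)|\le4K^2\alpha\sup_{[\alpha_0,1]}|f|$. Apply the Hahn--Banach and Riesz theorems.

(b) For odd $f$ of degree at most $K$, the same inequality gives $|f(\alpha)|\le\beta\sup_{[-A,A]}|f|$. So a signed measure $\nu$ of norm at most $\beta$ represents $f\mapsto-f(\alpha)$ on these polynomials. Replace its negative part by the reflected positive measure. This keeps the integrals of odd functions and makes $\nu$ positive. Take $(1-\beta)(\delta_\alpha+\nu)$ and put the remaining mass at $0$.
\end{proof}

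The proof of \eqref{eq:lowB} uses three published facts.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(a)] \cite[Ch.~5]{Janson} A polynomial $f$ of degree at most $K$ in Gaussian variables has $\|f\|_q\le q^{K/2}\|f\|_2$ for $q\ge2$.
\item[(b)] \cite[Theorem 1]{CDP} If $z_1,\dots,z_q\sim\cN(0,I_p)$ are jointly Gaussian with joint covariance at most $2I$, then $\E\prod_i|f(z_i)|\le\|f\|_2^q$ for all measurable $f$.
\item[(c)] \cite[Corollary 3.12, Remark 3.13]{BvH} Let $W$ be a $b\times q$ matrix with independent centered entries, bounded by $A$ and of variance at most $v$. Then $\Prob(\|W\|_{\rm op}>C\sqrt{v(b+q)}+u)\le(b+q)e^{-u^2/(CA^2)}$ for $u\ge0$.
\end{enumerate}
\end{lemma}

\subsection{Proofs of the Upper Bounds}

Write $\lambda_t$ for the outlier fraction of mini-batch $t$, $\bar x_t$ for its mean before corruption, and $\bar x$ for the average of the $\bar x_t$. Then $\E\|\bar x-\theta\|^2\le p/N$. The final projection does not increase the loss and bounds it by $4p$. So events of probability $O(1/N)$ may be ignored. In particular, we assume that Lemma~\ref{lem:restore} holds for every mini-batch, so that all $x_i$ lie in $\mathcal B$.

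\subsubsection{Proof of Proposition \ref{prop:upper}}

The event $\epsilon>1/16$ accounts for the last term, so let $\epsilon\le1/16$.

\emph{Algorithm~\ref{alg:A}.} If $\lambda_t\le1/4$, then $\|\theta_t-\bar x_t\|\le192\psi_b(\lambda_t)+\sqrt p/N$, and hence $\|\theta_t-\theta\|\le\Gamma$. At most $4\epsilon k\le k/4$ mini-batches have $\lambda_t>1/4$. By Lemma~\ref{lem:median}, the median is within $2\Gamma$ of $\theta$. So clipping leaves the first kind unchanged and moves each of the others to within $6\Gamma$ of its $\bar x_t$. By concavity, the average is at distance at most
\[
192\psi_b(\epsilon)+\sqrt p/N+24\epsilon\Gamma\ \lesssim\ \psi_b(\epsilon)+\sqrt p/N
\]
from $\bar x$. This proves the claim when $b\ge ks/p$.

\emph{Algorithm~\ref{alg:B}.} Let $S$ be the set of the $n=kn_0$ forwarded positions. Let $\tilde x_i$ now denote the projected observation, and attach a dither $U_i$ to every position. Put
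\[
v_i=\lfloor x_i+U_i\rfloor,\qquad d_i=\lfloor\tilde x_i+U_i\rfloor-v_i,
\]
and let $\bar v_S,\bar d_S$ be their averages over $S$. The $v_i$, $i\in S$, are i.i.d.\ with mean $\theta$ and variance proxy $5/4$, so Lemma~\ref{lem:restore} applies to them.

Let $\E'$ denote expectation over the coins, given the data. Rounding is unbiased, so $\E'\bar d_S=\frac1N\sum_i(\tilde x_i-x_i)$. Up to an error of norm $\sqrt p/N$,
\[
a-\bar Z+\RL(Z)-\theta=(\bar x-\theta)+(\E'\bar d_S-\bar d_S)+(\RL(Z)-\bar v_S).
\]
At most $\epsilon N$ of the $d_i$ are nonzero, and $\|d_i\|\le62\sqrt p$. Sampling without replacement has no larger variance than sampling with replacement. So the choice of $S$ contributes $O(\epsilon p/n)$ to the variance of $\bar d_S$, and the dithers contribute $O(\epsilon p/N)$.

Likewise, the outlier fraction $\epsilon_S$ in $S$ has conditional mean $\epsilon$ and variance at most $\epsilon/n$. The event $\epsilon_S>1/4$ has probability $O(\epsilon/n)$ and so costs $O(\epsilon p/n)$. Off this event the last term has norm at most $192\psi_n(\epsilon_S)$. By Lemma~\ref{lem:fraction} and $\log(en)\le2p$,
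\[
\E'\psi_n(\epsilon_S)^2\lesssim\epsilon p/n+\epsilon^2\log(e/\epsilon).
\]
Finally, $1/n\lesssim1/N+p/(ks)$. \qed

\subsubsection{The Upper Bound in Theorem \ref{thm:all}}

For $s\ge pL$ use Proposition~\ref{prop:upper}. Otherwise apply a shared uniformly random rotation, and split the coordinates into $g=\lceil p/\lfloor s/L\rfloor\rceil\le4pL/s$ nearly equal blocks. Their sizes lie between $L/8$ and $s/L$. Assign disjoint random groups of $k'=\lfloor k/g\rfloor\ge ks/(8pL)\ge L/8$ mini-batches to the blocks. Let $P_B$ be the projection on block $B$. For a fixed vector $v$,
\begin{equation}\label{eq:spread}
\|P_Bv\|\le2\|v\|/\sqrt g\quad\text{for all }B,
\end{equation}
except with probability $ge^{-cL}$, by the usual tail bound for random projections. We give two schemes.

\emph{First scheme.} Each group runs the scheme of Proposition~\ref{prop:upper} on its own block. By \eqref{eq:spread} for $v=\theta$, the proposition applies after scaling by a constant. Given the data, the outlier fraction of a group has mean at most $\lambda$ and variance at most $\lambda/k'$. Apply Lemma~\ref{lem:fraction} and Chebyshev's inequality, and sum over blocks. The risk is
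\[
\widetilde O\Big(\frac p{k'b}+g\lambda^2+\frac{\lambda p}{k'}\Big)=\widetilde O\Big(\frac{p^2}{Ns}+\frac{\lambda p}{\min\{ks/p,\,s/\lambda\}}\Big).
\]

\emph{Second scheme.} Each mini-batch applies $\RL$ in the original coordinates and projects on $\mathcal B$ to get $\theta_t$. It sends only its own block $P_B\theta_t$, to precision $1/N$. Put $\Gamma'=C(\sqrt{p/b}+\psi_b(\lambda))$. In each block, the aggregator clips the messages to radius $8\Gamma'/\sqrt g$ around their geometric median and averages them.

At least $7k/8$ mini-batches have $\lambda_t\le8\lambda\le1/4$, and these satisfy $\|\theta_t-\theta\|\le\Gamma'$. By Hoeffding's inequality we may assume that they form at least two thirds of every group. We may also assume \eqref{eq:spread} for all the vectors $\theta_t-\theta$, $\bar x_t-\theta$ and $\theta_t-\bar x_t$. Each median is then within $6\Gamma'/\sqrt g$ of $P_B\theta$, so the clipping ball contains every $P_B\bar x_t$. Apart from rounding, a clipped message is therefore within $16e_t/\sqrt g$ of $P_B\bar x_t$, where $e_t=\min\{\|\theta_t-\bar x_t\|,\Gamma'\}$.

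As before, $\frac1k\sum_te_t\le192\psi_b(\lambda)+4\lambda\Gamma'\lesssim\psi_b(\lambda)$. So the average of $e_t$ over a random group has second moment $O(\psi_b(\lambda)^2+\Gamma'^2/k')$. The uncorrupted group means contribute $p/(k'b)$ in total. The risk is $\widetilde O(p^2/(Ns)+\lambda^2+\lambda p/b)$. The better of the two schemes gives the claim. \qed

\subsection{Proofs of the Lower Bounds}

\subsubsection{Near-Duplicates}

A \emph{design} is a random object that specifies the sizes $b_t$ of the mini-batches, a finite set of \emph{seeds} with real weights $h_a$, and a seed $a(t,i)$ for each position $i$ of each mini-batch $t$. Given the design, draw independently $\theta\sim\cN(0,\sigma^2I)$ and $z_a,g_{ti}\sim\cN(0,I/2)$, and put
\[
\tilde x_{ti}=\theta+z_{a(t,i)}+g_{ti}.
\]
An \emph{authentic} position has a seed of weight $0$ that is used nowhere else. Given $\theta$, the authentic samples are thus i.i.d.\ $\cN(\theta,I)$. The other seeds are \emph{shared}, and their samples are the outliers.

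Fix a number $\eta>0$. Let $c_t\in\R^{b_t}$ have entries $c_{ti}=h_{a(t,i)}-\eta$. Let $\Pi_t$ be the partition of the positions of mini-batch $t$ into classes with the same seed. It does not record which seed a class has. Suppose that $\E\|c_t\|^2<\infty$ and
\[
\E\sum_ah_a^2\le H,\qquad\E\,\big\|\E[c_tc_t^\top\mid\Pi_t]\big\|_{\rm op}\le\gamma\quad\text{for all }t .
\]

\begin{lemma}\label{lem:key}
Let $\mathcal E$ be an event of probability at least $1/2$ determined by the design, and let
\[
\sigma^2=\min\Big\{\frac{\eta^2}{2H+4\gamma ks/p},\ \frac{r^2}{200p}\Big\}.
\]
Every one-shot scheme with $\|\widehat\theta\|\le r$ satisfies $\E[\|\widehat\theta-\theta\|^2;\ \mathcal E,\ \|\theta\|\le r]\ge\sigma^2p/16$.
\end{lemma}

The proof is a van Trees argument \cite{GL}. Bounding the Fisher information of a message by its length is an idea of \cite{BHO}. The new point is to move $\theta$ and the shared seeds together, in a direction that no mini-batch can identify.

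\begin{proof}
Put
\[
V=\frac{\eta}{\sigma^2}\theta-2\sum_ah_az_a+2\sum_{t,i}c_{ti}g_{ti}.
\]
Given the design, $V$ and the data are jointly Gaussian, and $\operatorname{Cov}(V,\tilde x_{ti})=(\eta-h_{a(t,i)}+c_{ti})I=0$. So $V$ is conditionally independent of $\widehat\theta$, and
\begin{equation}\label{eq:corr}
\E[\langle\theta-\widehat\theta,V\rangle;\ \mathcal E]=\eta p\,\Prob(\mathcal E)\ge\eta p/2 .
\end{equation}

Let $\mathcal F$ be generated by the design, the coins, $\theta$ and all $z_a$. Let $\mathcal G$ be generated by $\mathcal F$ and the messages. In \eqref{eq:corr} we may replace $V$ by $\E[V\mid\mathcal G]$. Let $G_t$ be the matrix with columns $g_{ti}$. Given $\mathcal F$, the pairs $(G_t,M_t)$ are independent. Hence the matrices $D_t=\E[G_t\mid\mathcal G]=\E[G_t\mid\mathcal F,M_t]$ are conditionally independent and centered, and
\[
\E\|\E[V\mid\mathcal G]\|^2\le\frac{\eta^2p}{\sigma^2}+2Hp+4\sum_t\E\|D_tc_t\|^2 .
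\]

Condition on $\mathcal F$, and consider a message of probability $\omega$ on which $D_t=D$. Jensen's inequality gives
\[
e^{2\|D\|_F^2}\le\E[e^{2\langle D,G_t\rangle}\mid\mathcal F,M_t]\le e^{\|D\|_F^2}/\omega .
\]
So $\|D\|_F^2\le\log(1/\omega)$. There are at most $2^s$ messages, so $\E[\|D_t\|_F^2\mid\mathcal F]\le s$.

Let $Y_t$ be the matrix with columns $\theta+z_{a(t,i)}$. The message $M_t$ depends only on $Y_t+G_t$ and the coins. Therefore $D_t$ is a function of $Y_t$, $G_t$ and the coins. Their joint law, given the design, depends only on $\Pi_t$. It follows that $D_t$ and $c_t$ are independent given $\Pi_t$, and
\[
\E\|D_tc_t\|^2=\E\operatorname{tr}\big(\E[D_t^\top D_t\mid\Pi_t]\;\E[c_tc_t^\top\mid\Pi_t]\big)\le s\gamma .
\]
By the choice of $\sigma$, we get $\E\|\E[V\mid\mathcal G]\|^2\le2\eta^2p/\sigma^2$. The Cauchy--Schwarz inequality and \eqref{eq:corr} give $\E[\|\widehat\theta-\theta\|^2;\mathcal E]\ge\sigma^2p/8$. The event $\|\theta\|>r$ contributes at most $4\E\|\theta\|^4/r^2\le12\sigma^4p^2/r^2\le\sigma^2p/16$.
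\end{proof}

The restriction $\|\widehat\theta\|\le r$ costs nothing, since we may project on that ball.

\subsubsection{Proof of \eqref{eq:lowA}}

Take $b_t=b$, and let $\mathcal E$ be the sure event. With no shared seeds and $\eta=1$ we have $H=0$ and $\gamma=b$. Lemma~\ref{lem:key} then recovers the known term $p^2/(Ns)$. If $\lambda b<1$, this exceeds $\lambda p/(b+ks/p)$, and we are done.

Otherwise take $m=\lfloor\lambda b\rfloor$ shared seeds of weight $1$. Every mini-batch uses each of them once, at uniformly random distinct positions. All other positions are authentic, so there are at most $\lambda N$ outliers. Let $\eta=m/b\ge\lambda/2$. The partition $\Pi_t$ always consists of singletons, and
\[
\E\,c_tc_t^\top=\eta\,\frac{b-m}{b-1}\Big(I-\frac1b\one\one^\top\Big)\preceq\eta I .
\]
Apply Lemma~\ref{lem:key} with $H=\eta b$ and $\gamma=\eta$. \qed

\subsubsection{Proof of Theorem \ref{thm:iid}}

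With i.i.d.\ sampling a seed may occur twice in one mini-batch, which exposes it as an outlier. We choose the frequencies and weights so that $c_t$ is still centered on the exposed classes. Matching moments of Poisson mixtures is familiar from the estimation of unseen species \cite{WY}.

Put $B=2b+8\log(4k)$, $K=\lceil\log_2(12B)\rceil$ and $\eta=\lambda/36$. For $\alpha\le\alpha_0$ to be chosen, take $\nu=\nu_+-\nu_-$ from Lemma~\ref{lem:moments}(a). Define a measure on pairs $(\tau,u)\in[\alpha,1]\times\{-1,0,1\}$ by
\[
\mu=(\delta_\alpha+\nu_-)\otimes\delta_{1}+\nu_+\otimes\delta_{-1}+\frac{\alpha_0}\alpha|\nu|\otimes\delta_0 .
\]
Its mass is at most $3$. The shared seeds are the points $(\tau_a,u_a)$ of a Poisson process with intensity $\eta B\tau^{-1}e^\tau\mu(d\tau,du)$. They have weights $h_a=u_a+\eta$, so $H\lesssim\lambda B/\alpha$. Independently for each mini-batch, take $\mathrm{Poi}(B)$ authentic positions and $\mathrm{Poi}(\tau_a)$ positions with seed $a$, in uniformly random order. The scheme is run on the first $b$ samples, with an arbitrary message if there are fewer.

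Let $\mathcal E$ be the event that $\sum_a\tau_a\le\lambda B$ and all $b_t\ge b$. We have $\E\sum_a\tau_a\le3e\eta B\le\lambda B/4$ and $\Prob(b_t<b)\le e^{-B/8}\le1/(4k)$. So $\Prob(\mathcal E)\ge1/2$. Given $\theta$, the sizes $b_t$, and the shared seeds with their vectors, the samples are i.i.d.\ from the law proportional to
\[
B\,\cN(\theta,I)+\sum_a\tau_a\,\cN(\theta+z_a,I/2).
\]
On $\mathcal E$ this is a valid instance of the i.i.d.\ model.

It remains to bound $\gamma$. The vector $c_t$ equals $-\eta$ at authentic positions and $u_a$ on the class of seed $a$. By the marking theorem, the numbers of shared classes with size $j$ and value $u$ in mini-batch $t$ are independent Poisson variables, with means
\[
m_{j,u}=\frac{\eta B}{j!}\int\tau^{j-1}\mu(d\tau,\{u\}).
\]
Hence, given $\Pi_t$, the values on different classes are independent. A class of size $j$ has value $u$ with probability proportional to $m_{j,u}$. For $j=1$ there is the additional value $-\eta$, with weight $B$. By the choice of $\nu$,
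\[
\sum_uu\,m_{j,u}=\frac{\eta B}{j!}\Big(\alpha^{j-1}-\int\tau^{j-1}d\nu\Big)=\begin{cases}\eta B,&j=1,\\0,&2\le j\le K.\end{cases}
\]
So the value of every class of size at most $K$ is centered. For $j=1$ its variance is at most $(2\eta B+\eta^2B)/B\le3\eta$. For $2\le j\le K$ we have $\alpha^{j-1}\le\int\tau^{j-1}d|\nu|$, so the value is nonzero with probability at most $2\alpha/\alpha_0=8K^2\alpha$.

Let $T$ be the number of positions in classes larger than $K$. The matrix $\E[c_tc_t^\top\mid\Pi_t]$ is block diagonal, with one block for each small class and one block for these $T$ positions. Its norm is at most $3\eta+8K^3\alpha+T$. Also $\E T\le3\eta B\sum_{j>K}1/(j-1)!\le6\eta B/K!\le\eta$. Thus $\gamma=4\eta+8K^3\alpha$ is admissible.

Write $n_1=ks/p$ and choose $\alpha=\min\{\alpha_0,\sqrt{\lambda B/n_1}\}$. Then
\[
2H+4\gamma n_1\lesssim K^2\lambda B+\lambda n_1+K^3\sqrt{\lambda Bn_1}\lesssim\lambda\,n_{\rm iid}\log^4(2N).
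\]
Lemma~\ref{lem:key} completes the proof. \qed

\subsubsection{Proof of \eqref{eq:lowB}}

Here $k$ may be very large, so each message must carry almost no information. We show that the aggregator cannot tell $\theta=\alpha z$ from $\theta=-\alpha z$, even if it is given $z$. Moment matching along a hidden direction is used in \cite{DKS}, and against non-interactive protocols in \cite{DF}. We must also handle messages that depend on a whole mini-batch.

\emph{Parameters.} Put
\[
q=2s,\quad K=\lceil\log_2(1200k)\rceil,\quad A^2=\frac{c_0}{(\lambda b+s)K\log(4qb)},\quad\alpha=\min\Big\{\frac{\lambda A}{8K^2},\frac r{\sqrt{10p}}\Big\},
\]
where $c_0$ is a small absolute constant. Take $\pi$ from Lemma~\ref{lem:moments}(b) with $\beta=\lambda/8$. It is centered and has variance at most $\lambda A^2$. Let $W$ be a $b\times q$ matrix with i.i.d.\ entries from $\pi$. For small $c_0$, Lemma~\ref{lem:known}(c) with $u=1/4$ gives
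\begin{equation}\label{eq:delta}
\delta:=\Prob(\|W\|_{\rm op}>1/2)\le(4qb)^{-qK}.
\end{equation}

\emph{The two instances.} Draw $z\sim\cN(0,I_p)$. Independently for each mini-batch, draw $w\sim\pi^{\otimes b}$ and set $\hat w=w\,\one\{\|w\|\le1/2\}$. In instance $\pm$, let
\[
X=\pm z\hat w^\top+G(I-\hat w\hat w^\top)^{1/2},
\]
where $G$ is a fresh standard Gaussian $p\times b$ matrix. The observed mini-batch is $X+\zeta\one^\top$, with a fresh $\zeta\sim\cN(0,\alpha^2I_p)$.

Given $z$ and $w$, the observed columns with $\hat w_i=\alpha$ are i.i.d.\ $\cN(\pm\alpha z,I)$, because $\zeta$ cancels the term $-\alpha^2\one\one^\top$ in their row covariance. The other columns are the outliers. There are at most $\lambda N$ of them, except with probability $1/8+k\delta\le1/7$. On that exceptional event the adversary leaves the data clean. This changes each instance by at most $1/7$ in total variation. From now on we count $\zeta$ among the coins.

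\emph{A moment bound.} For $\|v\|\le1$, let $X$ be standard Gaussian and $z=Xv+\sqrt{1-\|v\|^2}\,z'$, with $z'$ an independent standard Gaussian vector. For $v=\pm\hat w$ this is exactly the joint law of $(X,z)$ above. Write $T_v\phi(X)=\E[\phi(z)\mid X]$.

The operator $T_v$ maps $e^{\langle a,z\rangle-\|a\|^2/2}$ to $e^{\langle av^\top,X\rangle-\|av^\top\|_F^2/2}$. So it maps a Hermite component $\phi_j$ of degree $j$ to one of degree $j$ in $X$. The image is a homogeneous polynomial of degree $j$ in $v$ and has norm $\|v\|^j\|\phi_j\|_2$. This defines $T_v$ on polynomials for every $v\in\R^b$. We claim that
\begin{equation}\label{eq:claim}
\|\mathcal D\phi\|_q\le8\cdot2^{-K}\quad\text{whenever }|\phi|\le1,\qquad\text{where }\mathcal D=\E_w(T_{\hat w}-T_{-\hat w}).
\end{equation}

Split $\phi=\phi_{\le}+\phi_{>}$ at Hermite degree $K$. A monomial of odd degree contains an odd power of some coordinate, so $\E_w(T_w-T_{-w})\phi_\le=0$. Only the event $\|w\|>1/2$ therefore contributes to $\mathcal D\phi_\le$. It has probability at most $\delta$, and always $\|w\|\le\sqrt b$. By Lemma~\ref{lem:known}(a),
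\[
\|\mathcal D\phi_\le\|_q\le2\delta(qb)^{K/2}\le2\cdot2^{-K}.
\]

Next, $T_{\hat w}\phi_>=T_{2\hat w}\chi$, where $\chi=\sum_{j>K}2^{-j}\phi_j$. We have $\|\chi\|_2\le2^{-K}$. The Ornstein--Uhlenbeck operator contracts $L^q$, so also $\|\chi\|_q\le\|\phi_>\|_q\le2q^{K/2}$. As $q$ is even,
\[
\|\E_wT_{2\hat w}\chi\|_q^q=\E\prod_{i=1}^q\chi(z_i),
\]
where $z_i$ is generated from the common matrix $X$ using $v=2\hat w^{(i)}$ and its own $z'$, and $w^{(1)},\dots,w^{(q)}$ are the columns of $W$. Given $W$, the $z_i$ are jointly Gaussian and each is standard. If $\|W\|_{\rm op}\le1/2$, their joint covariance is at most $(I+4W^\top W)\otimes I\preceq2I$, and Lemma~\ref{lem:known}(b) applies. Otherwise we use H\"older's inequality. With \eqref{eq:delta} this gives
\[
\|\E_wT_{2\hat w}\chi\|_q\le\|\chi\|_2+\delta^{1/q}\|\chi\|_q\le3\cdot2^{-K}.
\]
The same holds for $-\hat w$, and \eqref{eq:claim} follows.

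\emph{Conclusion.} Fix the coins and one mini-batch, with message $M=f(X)$. Let $\phi^m(z)$ be the sign of $\Prob_+(M=m\mid z)-\Prob_-(M=m\mid z)$. Then
\begin{align*}
\E_z\sum_m\big|\Prob_+(M=m\mid z)-\Prob_-(M=m\mid z)\big|&=\sum_m\E\big[\one\{f(X)=m\}\,\mathcal D\phi^m(X)\big]\\
&\le\E\max_m|\mathcal D\phi^m|\le2^{s/q}\cdot8\cdot2^{-K}\le\frac1{100k}.
\end{align*}
Given $z$ and the coins, the messages are independent. So the total variation distance between the aggregator's two views, averaged over $z$, is at most $1/200$. Since $\Prob(p/100\le\|z\|^2\le10p)\ge1/2$, some $z$ in this range makes the distance at most $1/10$. For this $z$ we have two valid instances, with means $\pm\alpha z$ of norm at most $r$, whose views are at distance at most $1/10+2/7<1/2$. Le Cam's two-point bound gives $\cR(r)\gtrsim\alpha^2p$, which is \eqref{eq:lowB}. \qed

\subsubsection{Proofs of Theorems \ref{thm:main} and \ref{thm:all}}

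The upper bounds were proved above. Proposition~\ref{prop:lower} gives every lower bound except the two centralized terms, which are standard. The term $p/N$ holds for clean Gaussian data. For $\lambda^2\log(1/\lambda)$, take the two laws with mass $\lambda/4$ at $\pm c\sqrt{\log(1/\lambda)}\,e_1$ and the rest at $0$. They have variance proxy $1$ for small $c$. Under either law, with probability at least $3/4$, the adversary can turn every sample into $0$. \qed

\subsection{Proofs of Application Examples}

We reduce from estimating a Gaussian mean $\mu$ with $\|\mu\|\le r$. Let $\ell=C\sqrt{\log(Nps/\lambda)}$. For each observation $x$, draw $y\sim\cN(0,1)$ and $g\sim\cN(0,I)$, and form
\[
x'=(y/\ell)\,x+\sqrt{1-y^2/\ell^2}\;g,
\]
with $x'=g$ if $|y|>\ell$. If $x\sim\cN(\mu,I)$ and $|y|\le\ell$, then $x'$ has law $\cN(yv,I)$ given $y$, where $v=\mu/\ell$. Some $|y|$ exceeds $\ell$ with probability at most $2Ne^{-\ell^2/2}$, and the loss is at most $4r^2$. This is negligible against the bounds of Proposition~\ref{prop:lower} and Theorem~\ref{thm:iid}. The map acts on single samples, so it preserves both outlier models. Hence estimating $v$ from the pairs $(x',y)$ has one-shot risk $\widetilde\Omega(\min\{r^2/\ell^2,\Delta\})$.

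\subsubsection{Proof of Theorem \ref{thm:pca}}

Take $r=\ell$. With a fresh $g_0\sim\cN(0,1)$, the vector $(y+g_0,x')$ has law $\cN(0,I+ww^\top)$, where $w=(1,v)$. We have $(P_w)_{11}\ge1/2$ and $w=P_we_1/(P_w)_{11}$. So $v$ is an $O(1)$-Lipschitz function of $P_w$. Replacing $\widehat P$ by the nearest such projector gives an estimate of $v$ with error $O(\|\widehat P-P_w\|_F)$. \qed

\subsubsection{Proof of Theorem \ref{thm:lr}}

Take $r=\ell\sqrt\lambda/2$, and start from outlier fraction $\lambda/2$. In the regression model with $\theta=v$ and noise variance $1-\|v\|^2$, the response is $\cN(0,1)$ and the covariate given $y$ is $\cN(yv,I-vv^\top)$. The density of $\cN(yv,I)$ is at least $\sqrt{1-\|v\|^2}\ge1-\lambda/4$ times this density. So each authentic pair $(x',y)$ is a regression sample, except with probability $\lambda/4$. This proves the i.i.d.\ case. In the adversarial case there are at most $\lambda N/2$ such exceptions, apart from an event of negligible probability $e^{-\lambda N/12}$.

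For the upper bound, let $\bar y$ be $y$ clipped to $[-\ell,\ell]$. The vector $\bar yx$ has variance proxy $O(\ell^2)$, and its mean is within $Ce^{-c\ell^2}$ of $\theta$. Apply Theorem~\ref{thm:all} to $\bar yx/(C\ell)$. \qed

\section{Conclusions}

We determined the minimax error of robust mean estimation by one-shot aggregation. Sampling noise is governed by the total sample size $kb$, but the effect of outliers is governed by $b+\min\{ks/p,s/\lambda\}$. When this number is too small, a better base procedure or a better median cannot help. The mini-batches must be larger, send more, or receive feedback from the aggregator.

Three questions remain open. Our base procedure is a combinatorial search, and we do not know which rates are attainable in polynomial time for small $\lambda$. For i.i.d.\ outliers, we have not determined the rate when $\lambda<ks/(pb)<1/\lambda$ with $\lambda$ small, or when messages are short. For PCA we have proved only a lower bound.

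\end{document}
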